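\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rad}{rad}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\sL}{\mathsf L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The Critical Moment of a Polynomial in I.I.D.\ Random Matrices and Their Adjoints}
\author{Claude}
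\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let \(X_{1,n},\ldots,X_{d,n}\) be independent \(n\times n\) matrices with
centered i.i.d.\ entries of variance \(n^{-1}\), and let \(Q\) be an arbitrary
fixed noncommutative \(*\)-polynomial, possibly with matrix coefficients. We
determine the critical number \(p(Q)\) of moments needed to keep the
eigenvalues of \(Q(X_n)\) near the filled spectrum of the free circular limit.
If the entries have a finite moment of order \(p>p(Q)\), there are no outliers
with probability tending to one. For \(2\leq p<p(Q)\), there is an entry law
with finite \(p\)th moment for which, along a subsequence and with probability
bounded below, the spectral radius exceeds a power of \(n\). The number
\(p(Q)\) is read off from finitely many explicit rational functions. Its
possible values are exactly \(2\) and the rational numbers in \([8/3,4]\).
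No symmetry or density assumption is made on the entries. The case
\(p=p(Q)\) is covered only when \(p(Q)\) is \(2\) or \(4\).
\end{abstract}

\section{Introduction}

Let \(X_n=(X_{1,n},\ldots,X_{d,n})\) be independent matrices with centered
i.i.d.\ entries of variance \(n^{-1}\), and let \(c=(c_1,\ldots,c_d)\) be a
free circular family. Building on~\cite{HT,And,BvH}, Xiang and Zhang~\cite{XZ}
proved that \(X_n\) converges strongly to \(c\) when the entry laws have four
moments. Consequently, for every \(*\)-polynomial \(Q\), the eigenvalues of
\(Q(X_n)\) stay close to the spectrum of \(Q(c)\). They observe that four
moments are necessary for a theorem about all polynomials, and they leave open
whether particular polynomials can do with less.

For eigenvalues, two extreme cases are known. The matrix \(X_nX_n^*\) needs
four moments~\cite{BSY}. The matrix \(X_n\) needs only two: this was
conjectured by Bordenave, Caputo, Chafa\"i, and Tikhomirov~\cite{BCCT} and
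proved by Bordenave, Chafa\"i, and Garc\'ia-Zelada~\cite{BCG}. Outliers of
polynomials without adjoints were studied by Belinschi et al.~\cite{BBCC}
under a fourth-moment assumption.

More recently, Han~\cite{Han1,Han2} proved convergence of the empirical
eigenvalue distribution to the Brown measure for all \(*\)-polynomials with
scalar coefficients, assuming a bounded density and a moment of order greater
than two. Collins et al.~\cite{CKMYZ} proved Hausdorff convergence of the
spectrum for Gaussian entries. The first result does not see individual
outliers, and the second does not see heavy tails.

The question addressed here is how many moments a given \(Q\) needs in order
to have no outliers. We find the critical exponent for every \(Q\), with all
cancellations among its coefficients taken into account. For example,
\[
 X_3(X_1X_1^*-I)
 \qquad\text{and}\qquad
 X_3(X_1X_1^*-I)(X_2X_2^*-I)(X_1X_1^*-I)
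\]
have critical exponents \(8/3\) and \(20/7\). Every rational number in
\([8/3,4]\) occurs, no irrational number occurs, and no polynomial has its
critical exponent strictly between \(2\) and \(8/3\).

Three scales explain the answer. If the tails have index \(p\in(2,4)\), the
largest entry has size \(t=n^{2/p-1/2}\). The squared norms of the remaining
parts of the rows and columns through its two indices fluctuate on the scale
\(s=n^{2/p-1}\). A path that leaves these indices and returns through the
bulk of the matrix costs \(n^{-1/2}\). A term \(t^rs^j\) in the local
resolvent is therefore harmless when \(t^rs^j\ll n^{1/2}\). The theorem says
that these terms decide the question. Their coefficients depend on the free
resolvent of \(Q\), and they must be taken modulo a nilpotent ideal.

The main difficulty is the upper bound, since the matrices have unbounded norm
and polynomially many large entries. We remove small trees around the large
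entries and control the rest by the comparison theorem of Brailovskaya and van
Handel~\cite{BvH}, used as in~\cite{XZ}. We then put the trees back one at a
time. At each step the constant term of the pencil is shifted so that the
resolvent is nearly a martingale. Working in a Banach algebra whose norm is a
Hilbert norm makes the estimates uniform in the spectral parameter.

Separating a sparse large part from a small part is standard for heavy-tailed
Hermitian matrices; see~\cite{ABP}. The shift of the constant term is a
discrete form of the method of characteristics; see~\cite{SW}. The Fock space
expansion of the free resolvent follows~\cite{Miy,CKMYZ}, and our quotient by
the radical plays the role of the reduction to irreducible pencils
in~\cite{Han1}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:model}
states the theorem. Section~\ref{sec:inputs} collects the analytic inputs.
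Section~\ref{sec:index} contains the algebraic part of the proof.
Sections~\ref{sec:one} and~\ref{sec:upper} exclude outliers above the critical
exponent, and Section~\ref{sec:lower} produces them below it.
Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Letters, steps, and edges}

There are \(2d\) \emph{letters} \(g\in\{1,\bar1,\ldots,d,\bar d\}\), with
\(\bar{\bar g}=g\) and \(x_{\bar g}=x_g^*\). The letters \(\kappa\) and
\(\bar\kappa\) have \emph{color} \(\kappa\). We write \(Q(x)\) for
\(Q(x,x^*)\), and \(\rho\) for the spectral radius.

A \emph{step} from \(u\) to \(v\) is a triple \(e=(g,u,v)\) with
\(u,v\in[n]\). Its reverse is \(\bar e=(\bar g,v,u)\), and the pair
\(\{e,\bar e\}\) is an \emph{edge}. Put
\[
 x_e=(X_{g,n})_{uv},\qquad h_e=|x_e|^2 .
\]
Then \(x_{\bar e}=\overline{x_e}\), and distinct edges carry independent
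variables. A quantity indexed by letters is also indexed by steps, through the
letter of the step.

\subsection{Linear pencils}

A polynomial with matrix coefficients can be written as \(Q=Q_0+uU^{-1}v\),
where \(Q_0,u,v,U\) are affine in the letters and \(U\) is upper triangular
with unit diagonal; see~\cite{HMS}. Fix such a representation and set
\begin{equation}\label{eq:pencil}
 L(z,x)=\begin{pmatrix}z-Q_0&-u\\-v&U\end{pmatrix}
 =A_0(z)\otimes1-\sum_gA_g\otimes x_g,
 \qquad A_0(z),A_g\in M_q(\mathbb C).
\end{equation}
This pencil is invertible exactly when \(z-Q(x)\) is, and for matrices
\(\det L(z,X)=\det(z-Q(X))\).

Let \(\Omega\) be the component of the complement of \(\spn Q(c)\) in the
Riemann sphere that contains \(\infty\). The complement of \(\Omega\) is the
\emph{filled spectrum}. For finite \(z\in\Omega\), define
\begin{gather*}
 M=(\mathrm{id}\otimes\tau)L(z,c)^{-1},\qquad
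 B_g=MA_g,\qquad N_g=B_gB_{\bar g},\qquad \Sigma=\sum_gN_g,\\
 \sL(z,x)=I+\Sigma-\sum_gB_g\otimes x_g ,
\end{gather*}
where \(\tau\) is the free trace. For a word \(w=g_1\cdots g_k\), put
\(B_w=B_{g_1}\cdots B_{g_k}\).

\begin{lemma}[Normalized pencil]\label{lem:fock}
For finite \(z\in\Omega\), the matrix \(M\) is invertible and \(\sL=ML\). The
functions \(B_g\) are holomorphic on all of \(\Omega\). There \(\sL(z,c)\) is
invertible and \((\mathrm{id}\otimes\tau)\sL(z,c)^{-1}=I\). On each compact
subset of \(\Omega\), for some \(C<\infty\) and \(\theta<1\),
\begin{equation}\label{eq:decay}
 \sum_{|w|=k}\|B_w\|^2\leq C\theta^k .
\end{equation}
\end{lemma}

\begin{proof}
Realize \(c_g=l_g+l_{\bar g}^*\) by left creation operators on the Fock space
with basis \((e_w)\). Write
\(L^{-1}(I\otimes e_\emptyset)=\sum_wF_w\otimes e_w\), so that
\(F_\emptyset=M\). The right annihilation operators satisfy
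\([r_g^*,c_{g'}]=\delta_{gg'}P\), where \(P\) projects onto \(e_\emptyset\).
Hence \([r_g^*,L^{-1}]=L^{-1}(A_g\otimes P)L^{-1}\). This gives
\(F_{wg}=F_wA_gM\), that is, \(F_w=B_wM\). The vacuum component of
\(LL^{-1}=I\) reads
\[
 \Bigl(A_0-\sum_gA_gMA_{\bar g}\Bigr)M=I .
\]
Thus \(M\) is invertible and \(MA_0=I+\Sigma\). Moreover,
\(\sum_w\|B_w\|_{\rm HS}^2<\infty\). So
\(\sum_{|w|=k}\|B_w\|_{\rm HS}^2<1\) for some \(k\), and continuity and
submultiplicativity give \eqref{eq:decay}. Near \(\infty\), divide the first
block row of \(L\) by \(z\). This does not change \(B_g\), and it gives a
holomorphic invertible pencil to which the same argument applies.
\end{proof}

\subsection{Active coefficients}

Let \(\mathfrak A(z)\) be the unital algebra generated by the matrices
\(B_g(z)\), and let \(\rad\mathfrak A(z)\) be its largest nilpotent ideal.
Let \(F\) be a polynomial in the \(B_g\) without constant term. We call \(F\)
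\emph{active} if \(F(z)\notin\rad\mathfrak A(z)\) for some \(z\in\Omega\). At
each \(z\),
\begin{equation}\label{eq:active}
 F(z)\in\rad\mathfrak A(z)
 \quad\Longleftrightarrow\quad
 \Tr\bigl(F(z)B_w(z)\bigr)=0\ \text{ for all }|w|\geq3 .
\end{equation}
The forward implication is clear. Conversely, the trace condition gives
\(\Tr(Fb)^k=0\) for all \(b\in\mathfrak A(z)\) and \(k\geq4\), so every
\(Fb\) is nilpotent.

\section{Model and main result}\label{sec:model}

\begin{definition}[The entry model]\label{def:model}
Let \(\xi^{(1)},\ldots,\xi^{(d)}\) be centered complex random variables with
\(\E|\xi^{(\kappa)}|^2=1\). The matrices \(X_{\kappa,n}\) are independent, and
the entries of \(\sqrt n\,X_{\kappa,n}\) are i.i.d.\ copies of
\(\xi^{(\kappa)}\). The model \emph{has \(p\) moments} if
\(\E|\xi^{(\kappa)}|^p<\infty\) for all \(\kappa\). We say that \(Q\)
\emph{has no outliers} if
\[
 \Prob\{\spn Q(X_n)\cap\mathcal K\neq\emptyset\}\longrightarrow0
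\]
for every compact subset \(\mathcal K\) of \(\Omega\).
\end{definition}

Since \(\infty\in\Omega\), the absence of outliers implies
\(\rho(Q(X_n))\leq\rho(Q(c))+o(1)\) in probability.

\begin{definition}[Spike index]\label{def:index}
For a color \(\kappa\) and commuting variables \(t,s_{1,g},s_{2,g}\), let
\begin{equation}\label{eq:Lambda}
 \Lambda_\kappa(t,s)=
 \begin{pmatrix}
 I-\sum_gs_{1,g}N_g&-tB_\kappa\\
 -tB_{\bar\kappa}&I-\sum_gs_{2,g}N_g
 \end{pmatrix}.
\end{equation}
Expand the four blocks of \(\Lambda_\kappa^{-1}\) as power series. Call
\((r,j)\neq(0,0)\) \emph{active} if, for some \(\kappa\), a monomial of degree
\(r\) in \(t\) and total degree \(j\) in \(s\) has an active coefficient. Set
\[
 m(Q)=1\vee\sup_{(r,j)\text{ active}}\frac{r+j}{j+1},
 \qquad
 p(Q)=\frac{4m(Q)}{m(Q)+1},
\]
with \(p(Q)=4\) when \(m(Q)=\infty\).
\end{definition}

\begin{theorem}[The critical moment]\label{thm:main}
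Let \(Q\) be a fixed \(*\)-polynomial with scalar or matrix coefficients.
\begin{enumerate}
\item[(1)] If the model has \(p\) moments for some \(p>p(Q)\), then \(Q\) has
no outliers. When \(p(Q)\in\{2,4\}\), it suffices to take \(p=p(Q)\).
\item[(2)] If \(2\leq p<p(Q)\), there are a model with \(p\) moments and a
number \(\delta>0\) such that
\[
 \limsup_{n\to\infty}\Prob\{\rho(Q(X_n))\geq n^\delta\}>0 .
\]
\item[(3)] As \(d\) and \(Q\) vary, the values of \(p(Q)\) form the set
\[
 \{2\}\cup\bigl(\mathbb Q\cap[8/3,4]\bigr).
\]
Each value is attained with scalar coefficients. Moreover, \(p(Q)=2\) if and
only if none of the \(N_g\) is active.
\end{enumerate}
\end{theorem}

In particular, \(p(Q)\) does not depend on the chosen linearization. The
supremum defining \(m(Q)\) is reduced to a finite maximum
in~\eqref{eq:finite}.

\begin{corollary}[Spectral radius]\label{cor:radius}
Let \(Q\) have scalar coefficients. Suppose that all colors have the same
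entry law, with a bounded density on \(\mathbb R\) or on \(\mathbb C\) and a
finite moment of order \(p>p(Q)\). Then
\(\rho(Q(X_n))\to\rho(Q(c))\) in probability.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}(1). By~\cite[Theorem~1.1]{Han2}, the
empirical eigenvalue distribution converges in probability to the Brown
measure of \(Q(c)\). By~\cite[Theorem~1.3]{CKMYZ}, the support of that measure
is \(\spn Q(c)\). This gives the lower bound.
\end{proof}

\subsection{Scope of the assumptions}

Part~(1) allows discrete and asymmetric laws, different laws for different
colors, and arbitrary pseudo-variances. Its conclusion holds in probability,
and it says nothing about bounded components of the resolvent set. Part~(2)
uses a specially constructed scale mixture of complex Gaussians. It shows that
the exponent in (1) cannot be lowered. It does not assert that every law with
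fewer moments produces outliers.

\section{Comparison and moment inequalities}\label{sec:inputs}

\subsection{Matrices with small entries}

\begin{theorem}[{Brailovskaya--van Handel~\cite[Theorem~2.6]{BvH}}]
\label{thm:bvh}
Let \(Y=Y_0+\sum_iY_i\) be a \(D\times D\) matrix, where \(Y_0\) is
deterministic and self-adjoint, and the \(Y_i\) are independent, centered, and
self-adjoint with \(\|Y_i\|\leq R\). Put
\(\sigma^2=\|\sum_i\E Y_i^2\|\) and
\(\sigma_*^2=\sup_{\|u\|=\|v\|=1}\sum_i\E|\langle u,Y_iv\rangle|^2\).
If \(G\) is Gaussian with the same mean and covariance, then, for \(t\geq0\),
\[
 \Prob\bigl\{d_{\rm H}(\spn Y,\spn G)>
 C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)\bigr\}\leq De^{-t}.
\]
\end{theorem}

\begin{lemma}\label{lem:small}
Let \(X'_\kappa\) be independent \(n'\times n'\) matrices with i.i.d.\
entries, where \(n'/n\to1\). Suppose that the entries are bounded by a negative
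power of \(n\) and have mean \(o(1/n)\), and that \(n\) times their real
covariance converges to that of \(\xi^{(\kappa)}\). For each compact
\(\mathcal K\subset\Omega\), with probability \(1-O(n^{-2})\),
\[
 \max_\kappa\|X'_\kappa\|+\sup_{z\in\mathcal K}\|\sL(z,X')^{-1}\|\leq C .
\]
For each \(z\), the average of the diagonal blocks of \(\sL(z,X')^{-1}\) tends
to \(I\) in probability.
\end{lemma}

\begin{proof}
The Gaussian family with the covariances of the \(\xi^{(\kappa)}\) converges
strongly to \(c\), also with matrix coefficients~\cite[Section~5.2]{XZ}. The
Gaussian family matching \(X'\) differs from it by \(o(1)\) in norm. By
Gaussian concentration, the asserted bounds hold for that family, at any fixed
\(z\), with exponentially small failure probability.

Apply Theorem~\ref{thm:bvh} with \(t=\log^2n\) to the self-adjoint dilations
of \(X'_\kappa\) and \(\sL(z,X')\). Here \(R\) is a negative power of \(n\),
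while \(\sigma=O(1)\) and \(\sigma_*=O(n^{-1/2})\) as
in~\cite[Lemma~5.1]{XZ}. A fixed finite net in \(\mathcal K\) gives the first
assertion. On this event the inverse is uniformly approximated in norm by
fixed \(*\)-polynomials. The last assertion then follows from convergence of
\(X'\) in \(*\)-distribution, which is the usual moment computation for
entries that are uniformly \(o(1)\).
\end{proof}

\subsection{Hilbert space inequalities}

We use two consequences of Burkholder's inequality in a Hilbert
space~\cite{Pis}. For martingale differences \(d_k\) and \(1<\beta\leq2\),
\begin{equation}\label{eq:type}
 \E\max_l\Bigl\|\sum_{k\leq l}d_k\Bigr\|^\beta
 \leq C_\beta\sum_k\E\|d_k\|^\beta .
\end{equation}
Summing over coordinates gives the same bound in an \(\ell^\beta\)-sum of
Hilbert spaces. For independent centered scalars \(x_k\), fixed vectors
\(a_k\), and \(\gamma\geq2\),
\begin{equation}\label{eq:MZ}
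 \Bigl\|\sum_kx_ka_k\Bigr\|_{L^\gamma}
 \leq C_\gamma\max_k\|x_k\|_{L^\gamma}\Bigl(\sum_k\|a_k\|^2\Bigr)^{1/2}.
\end{equation}

\subsection{The coefficient algebra}

It suffices to exclude eigenvalues from each small closed disc
\(\mathbb D\subset\Omega\). Write \(\mathbb D=\{|\zeta|\leq1\}\) in a local
coordinate. Let \(\mathcal A\) be the space of series
\(f=\sum_kf_k\zeta^k\) such that \(f(z)\in\mathfrak A(z)\) on \(\mathbb D\)
and
\[
 \|f\|^2=C\sum_{k\geq0}(k+1)^2\|f_k\|_{\rm HS}^2<\infty .
\]
For a large enough constant \(C\), this Hilbert norm is submultiplicative. The
functions with \(f(z)\in\rad\mathfrak A(z)\) on \(\mathbb D\) form a closed
two-sided ideal. Let \(\cB\) be the quotient. It is again a unital Banach
algebra with a Hilbert norm, and inactive coefficients vanish in it.

A matrix with entries in \(\rad\mathfrak A(z)\) is nilpotent. Hence, \emph{if
\(\sL(\cdot,X_n)\) has a left inverse in \(M_n(\cB)\), then \(Q(X_n)\) has no
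eigenvalue in \(\mathbb D\)}.

By Cauchy's formula, \(\|f\|\) is at most a constant times the integral of
\(\|f(z)\|\) over a slightly larger circle, when \(f\) is holomorphic up to
that circle. In particular, \eqref{eq:decay} holds in \(\cB\). Define
\[
 \cS(F)=\sum_gB_gFB_{\bar g}.
\]
By \eqref{eq:decay} and Cauchy--Schwarz, \(\|\cS^k\|\leq C\theta^k\). Thus
\(\mathrm{id}-\cS\) is invertible on \(\cB\).

For a matrix \(R\) over \(\cB\), put \(\|R\|_2^2=\sum_{u,v}\|R_{uv}\|^2\).
This norm is submultiplicative. We identify \(F\in\cB\) with the diagonal
matrix with constant entry \(F\). Thus \(\sL=I+\Sigma-Z\), where
\(Z_{uv}=\sum_gx_{(g,u,v)}B_g\).

\section{The spike index}\label{sec:index}

Given real weights for the variables, the weight of a monomial is the
corresponding weighted degree. The weight of a formal power series is the
supremum of the weights of its nonzero terms.

\subsection{The set of critical moments}

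\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
\emph{The gap.} Every term of \(\Lambda_\kappa^{-1}\) with \(r\geq2\) or
\(j\geq1\) contains a factor \(N_g\). If no \(N_g\) is active, then
\(m(Q)=1\). Otherwise \((2,0)\) is active, and \(m(Q)\geq2\).

\smallskip
\noindent\emph{Rationality.} Choose \(z_*\in\Omega\) outside the zeros of the
countably many nonzero functions \(\Tr(FB_w)\), where \(F\) ranges over the
coefficients of the \(\Lambda_\kappa^{-1}\). By \eqref{eq:active}, such an
\(F\) is active exactly when it is nonzero in
\(\mathfrak A(z_*)/\rad\mathfrak A(z_*)\). Represent this quotient faithfully
by matrices. In that representation, let \(D_\kappa\) and \(P_\kappa\) be the
determinant and the adjugate of \(\Lambda_\kappa\). They are polynomials in
\((t,s)\), and \(D_\kappa(0)=1\).

For rational \(\mu\geq1\), give \(t\) weight \(1\) and each \(s\)-variable
weight \(1-\mu\). Then \(m(Q)\leq\mu\) if and only if every
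\(P_\kappa/D_\kappa\) has weight at most \(\mu\). In that case
\(1/D_\kappa=\det(P_\kappa/D_\kappa)\) has finite weight. The weights form a
discrete set and top-weight parts multiply, so the weights of \(D_\kappa\) and
\(1/D_\kappa\) add up to zero. Both are nonnegative. Hence \(D_\kappa\) has
weight zero, and \(P_\kappa\) has weight at most \(\mu\). The converse is
clear. Therefore
\begin{equation}\label{eq:finite}
 m(Q)=\max\Bigl\{1,\ \max_{D}\frac{r+j}{j},\ \max_{P}\frac{r+j}{j+1}\Bigr\},
\end{equation}
where the inner maxima run over the bidegrees of the nonconstant monomials of
the \(D_\kappa\) and of the \(P_\kappa\). This number is rational or infinite.

\smallskip
\noindent\emph{Realization.} The polynomials \(x_1\) and \(x_1+x_1^*\) have
indices \(1\) and \(\infty\). Let \(\mu\geq2\) be rational, and choose
\(k\geq1\) with \(k\mu\in\mathbb Z\). Put
\[
 \lambda_1=\lfloor\mu\rfloor+1,\qquad
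 \lambda_i=\lfloor i\mu\rfloor-\lfloor(i-1)\mu\rfloor\quad(2\leq i\leq k).
\]
Any \(k'\) consecutive terms sum to at most \(k'\mu+1\), with equality for
\(k'=k\). Take distinct colors \(a,y,b_1,\ldots,b_{k-1}\). Cut the alternating
word \(a\bar aa\bar a\cdots\) into consecutive pieces \(w_i\) of lengths
\(\lambda_i-1\geq1\), and set
\[
 g_1\cdots g_q=w_1\,b_1\bar b_1\,w_2\cdots b_{k-1}\bar b_{k-1}\,w_k\,y .
\]
Define Wick polynomials by \(W(\emptyset)=1\) and
\(W(wg)=W(w)x_g-W(w')\), where the last term is present only if
\(w=w'\bar g\). Let \(Q=x_yW(g_1\cdots g_{q-1})\).

With \(E_{ij}\) denoting matrix units, put
\(B_g=\sum_{i:g_i=g}E_{i,i+1}\) for \(g\neq y\), and \(B_y=z^{-1}E_{q1}\).
Multiplying the last row of \(I+\sum_gB_gB_{\bar g}-\sum_gB_g\otimes x_g\) by
\(z\) gives a pencil \eqref{eq:pencil} for \(Q\), with the last index as the
first block. Before this multiplication, and for large \(z\), the pencil
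evaluated at \(c\) maps \(\sum_wB_w\otimes e_w\) to \(I\otimes e_\emptyset\).
So these \(B_g\) are the matrices of Lemma~\ref{lem:fock}.

For \(z>0\) their entries are nonnegative, so no cancellation occurs. The
product \(B_w\) is nonzero exactly when \(w\) is a factor of the periodic
word. In that case \(w\) extends to a word whose product has positive trace.
Thus \((r,j)\) is active exactly when some factor consists of \(r\)
alternating letters of one color, interspersed with \(j\) adjacent pairs
\(g\bar g\).

If \(r\leq2\), then \((r+j)/(j+1)\leq2\leq\mu\). If \(r\geq3\), the factor
avoids \(y\), and the alternating letters have color \(a\). If the factor
meets \(k'\) of the pieces \(w_i\), then \(j\geq k'-1\) and
\(r\leq k'\mu+1-k'\). Hence
\[
 \frac{r+j}{j+1}=1+\frac{r-1}{j+1}\leq\mu .
\]
Equality holds for \(g_1\cdots g_{q-1}\), so \(m(Q)=\mu\).
\end{proof}

The two examples in the Introduction are the cases \((\mu,k)=(2,1)\) and
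\((5/2,2)\).

\subsection{Resolvents on trees}

Let \(T\) be a finite tree made of edges in the sense of
Section~\ref{sec:prelim}. Let \(Z_T\) be the matrix over \(\cB\) with entry
\(x_eB_e\) for each step \(e\) of \(T\), and put
\[
 \Lambda_T(s)=I-Z_T-\diag_v\Bigl(\sum_gs_{v,g}N_g\Bigr).
\]
In the next lemma the \(x_e\) are formal variables of degree one, and the
\(s_{v,g}\) are formal variables of degree two.

\begin{lemma}[From one edge to all trees]\label{lem:tree}
Assume \(m(Q)\geq2\), and fix an edge \(f\) of \(T\). Suppose that a monomial
of degree \(\ell\), and of degree \(r\) in the two variables of \(f\), has a
nonzero coefficient in \(\Lambda_T^{-1}\). Then
\[
 2(\ell+r)\leq p(Q)(\ell+1).
\]
\end{lemma}

\begin{proof}
Put \(b=1/p(Q)-1/2\leq-1/8\). Give the variables of \(f\) weight
\(2/p(Q)-1/2\), the other \(x_e\) weight \(b\), and the \(s_{v,g}\) weight
\(2b\). The monomial has weight \((\ell+r)/p(Q)-\ell/2\). We must show that
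\(\Lambda_T^{-1}\) has weight at most \(1/2\). For \(T=f\), this is
Definition~\ref{def:index}, with \(\ell=r+2j\).

Let \(\Lambda'\) be obtained by deleting the two endpoints of \(f\). Its
inverse has weight at most zero. The diagonal entries of
\((\Lambda')^{-1}-I\) have weight at most \(2b\), since closed walks in a tree
have even length. The Schur complement on \(f\) is therefore
\(\Lambda_f(\tilde s)-\Delta\), where \(\Delta\) has weight at most
\(4b\leq-1/2\). Here \(\tilde s_{v,g}=s_{v,g}+\sum x_ex_{\bar e}\), the sum
being over the steps with letter \(g\) that leave \(v\) and are not in \(f\).

Since \(\Lambda_f(\tilde s)^{-1}\) has weight at most \(1/2\), the Neumann
series shows the same for the inverse of the Schur complement. The remaining
blocks of \(\Lambda_T^{-1}\) are obtained from it by multiplying by, and
adding, series of weight at most zero.
\end{proof}

\section{The finite-variance case}\label{sec:one}

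\begin{proposition}\label{prop:one}
If \(m(Q)=1\), then \(Q\) has no outliers under Definition~\ref{def:model}.
\end{proposition}

\begin{proof}
In \(\cB\), all \(N_g\) vanish and \(\sL=I-Z\). To a walk \(e_1\cdots e_k\)
from \(u\) to \(v\), associate the matrix whose only nonzero entry is
\(x_{e_1}\cdots x_{e_k}B_{e_1}\cdots B_{e_k}\), in position \((u,v)\). Let
\(T_k\) be the sum of these matrices over self-avoiding walks of length \(k\).
Let \(\mathcal E_k\) be the sum over walks of length \(k\) that are
self-avoiding until the last step, which returns to a visited vertex along a
new edge. Immediate reversals contribute zero, so
\(T_kZ=T_{k+1}+\mathcal E_{k+1}\). Hence
\[
 \Bigl(\sum_{k\geq0}T_k\Bigr)\sL=I-\sum_{k\geq1}\mathcal E_k .
\]
It suffices to show that \(\sum_k\mathcal E_k\) tends to zero in probability,
as an operator on \(\ell^2([n];\cB)\).

A walk in \(\mathcal E_k\) uses \(k\) distinct edges. Its starting point and
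its edge set determine it up to the orientation of its cycle. At most \(kn^k\)
such walks have a given word. By orthogonality and \eqref{eq:decay},
\(\E\|\mathcal E_k\|_2^2\leq Ck\theta^k\). We may therefore fix \(k\), write
\(\mathcal E_k=\sum_{|w|=k}B_w\otimes\mathcal E_w\), and treat each scalar
matrix \(\mathcal E_w\) separately.

The same orthogonality shows that a centered truncation of the
\(\xi^{(\kappa)}\) at a high fixed level changes \(\mathcal E_w\) by an
arbitrarily small amount in mean square Hilbert--Schmidt norm, uniformly in
\(n\). So assume that the entries are bounded.

A nonzero term of \(\E\Tr(\mathcal E_w\mathcal E_w^*)^2\) has size
\(O(n^{-2k})\). It comes from four walks whose union is connected, contains a
cycle, and has every edge used at least twice. The union has at most \(2k\)
vertices. Equality would force it to have exactly one cycle and every edge to
be used exactly twice. This is impossible, because all four walks would
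contain that cycle. Thus
\(\E\Tr(\mathcal E_w\mathcal E_w^*)^2=O(1/n)\).
\end{proof}

\section{Removal and restoration of the large entries}\label{sec:upper}

Throughout this section, \(2\leq m(Q)<\infty\) and the model has \(p>p(Q)\)
moments. Fix \(\beta\) with \(p(Q)<2\beta<\min(p,4)\). Then \(4/3<\beta<2\)
and \(\E h_e^\beta\leq Cn^{-\beta}\). Put
\[
 \eps=n^{1/\beta-1},\qquad H=n^{2/\beta-1}.
\]
Choose \(c_0\in(0,1/100)\) such that \(H\leq n^{1/2-c_0}\) and
\(2c_0\leq1-p(Q)/(2\beta)\). Set
\[
 \eta=c_0/100,\qquad \nu_*=n^{1-\beta+2\eta}.
\]
The bound \(\beta>4/3\) gives
\begin{equation}\label{eq:scales}
 \nu_*\leq\eps\leq n^{-1/4},\qquad
 \eps\nu_*\leq n^{-7/12+2\eta},\qquad
 n\nu_*=H^\beta n^{2\eta}.
\end{equation}

\subsection{The cores}

Call an edge \emph{marked} if \(h_e>\eps\), and \emph{heavy} if
\(h_e>n^{-\eta}\). A \emph{core} is a connected component of the marked graph
that contains a heavy edge. For a core \(K\), put
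\[
 u_K=n^{-1/\beta}\prod_{\text{edges }e\text{ of }K}\frac{h_e}{\eps}.
\]
For a letter \(g\), let \(\vartheta_g=n\E[h_e;h_e>n^{-\eta}]=O(\nu_*)\), where
\(e\) has letter \(g\). With probability tending to one:
\begin{enumerate}
\item[(F1)] the cores are trees of bounded size;
\item[(F2)] \(\sum_Ku_K^\beta\leq1\);
\item[(F3)] for each \(g\), the sum of \(h_e\) over heavy steps with letter
\(g\) is \(n\vartheta_g+O(n^{1/2-c_0/2})\).
\end{enumerate}
Indeed,
\[
 \Prob\{h_e>\eps\}\leq\E[(h_e/\eps)^\beta;h_e>\eps]\leq Cn^{-p/(2\beta)},
\]
and \(p/(2\beta)>1\). There are at most \(C^kn^{k+1}\) trees and \(C^kn^k\)
cycles with \(k\) edges. First-moment bounds give (F1) and (F2). By
\eqref{eq:type}, the centered sum in (F3) has \(L^\beta\) norm \(O(H)\).

From now on we condition on the cores and on the entries of their edges, and
assume (F1)--(F3). Let \(J\) be the set of core vertices, and put
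\(V_0=[n]\setminus J\) and \(\nu=|J|/n\). The remaining entries are still
independent. Those on edges meeting \(J\) are conditioned to be unmarked, and
those on edges inside \(V_0\) are conditioned not to be heavy. In both cases,
\begin{equation}\label{eq:cond}
 \E h_e^\beta\leq Cn^{-\beta},\qquad |\E x_e|^2\leq C\eps n^{-2}.
\end{equation}
In the first case, \(\varsigma_g:=n\E h_e=1+O(\eps)\). In the second case,
\(n\E h_e=1-\vartheta_g+O(1/n)\). Put
\[
 \Theta_*=\sum_g\vartheta_gN_g,\qquad D_*=\nu\Sigma+\cS(\Theta_*).
\]

Each core satisfies \(Hu_K\geq n^{-\eta}\). By (F2),
\begin{equation}\label{eq:usum}
 \sum_K(Hu_K)^\gamma\leq n\nu_*\qquad(0\leq\gamma\leq\beta).
\end{equation}
In particular, \(\nu=O(\nu_*)\).

\begin{lemma}[Core resolvents]\label{lem:core}
For large \(n\), there are numbers \(w_K\geq1\) and \(w'_K\geq0\) with
\begin{equation}\label{eq:w}
 \max_Kw_K\leq Cn^{1/2-c_0},\qquad
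 \sum_Kw_K^\beta\leq n^{\beta/2-c_0},\qquad
 \sum_Kw'_K\leq n^{1/2-c_0},
\end{equation}
such that the following holds. If \(\max|s_{v,g}|\leq\eps n^\eta\), then
\(G_K(s)=\Lambda_K(s)^{-1}\) exists over \(\cB\), and
\[
 \|G_K(s)\|_2\leq w_K,\qquad \|G_K(s)-G_K(0)\|_2\leq w'_K .
\]
Moreover,
\begin{equation}\label{eq:coremean}
 \frac1n\sum_K\sum_{v\in K}\bigl(G_K(0)_{vv}-I\bigr)=\Theta_*+o(n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
We sum the formal series for \(\Lambda_K^{-1}\). By (F1), the norms of its
coefficients of degree \(\ell\) add up to at most \(C^\ell\). Consider a
monomial of degree \(\ell\) with nonzero coefficient, and let \(r\) be its
largest degree in a single edge. All ratios \(h_e/\eps\) in \(K\) exceed one,
and their product is \(Hu_K/\eps\). So the modulus of the monomial is at most
\begin{equation}\label{eq:A}
 (\eps n^\eta)^{(\ell-r)/2}(Hu_K)^{r/2}.
\end{equation}
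We have \(\eps^{(\ell-r)/2}H^{r/2}=n^{(\ell+r)/(2\beta)-\ell/2}\). By
Lemma~\ref{lem:tree} and the choice of \(c_0\), the modulus is also at most
\begin{equation}\label{eq:B}
 n^{1/2-(c_0-\eta)\ell}\,u_K^{r/2}.
\end{equation}

Use \eqref{eq:A} for \(r\leq1\) and \eqref{eq:B} for \(r\geq2\). The series
converges absolutely, and its sum is bounded by
\(w_K=C(1+n^{1/2-c_0}u_K)\). By (F2), \eqref{eq:scales}, and \eqref{eq:usum},
\(\sum_Kw_K^\beta\leq Cn^{\beta/2-\beta c_0+2\eta}\). This gives the first two
bounds in \eqref{eq:w}.

Let \(w'_K\) be the sum of our bounds over the terms with \(r\geq2\beta\) or
\(\ell\geq r+2\). For \(r\geq2\beta\), we use \eqref{eq:B} and (F2), and the
total over all cores is \(O(n^{1/2-2c_0})\). For \(r<2\beta\) and
\(\ell\geq r+2\), we use \eqref{eq:A} and \eqref{eq:usum}, and the total is
\(O(n^{1+\eta}\eps\nu_*)=O(n^{5/12+3\eta})\). This gives the third bound. Every
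term that involves \(s\) has \(\ell\geq r+2\), so \(w'_K\) bounds
\(G_K(s)-G_K(0)\).

In a diagonal entry of \(G_K(0)\), all edge degrees are even. The only
nonconstant terms not counted in \(w'_K\) are the terms \(h_eN_e\), for steps
\(e\) leaving that vertex. Suppose that an edge \(e\) of \(K\) is not heavy.
Comparing with a heavy edge \(e'\) of \(K\), we get
\(h_e\leq n^\eta h_eh_{e'}\leq n^\eta\eps Hu_K\). By \eqref{eq:usum}, such
edges contribute \(O(n^{5/12+3\eta})\) in total. Now (F3) gives
\eqref{eq:coremean}.
\end{proof}

\subsection{Attaching new vertices}

For a matrix \(R\) over \(\cB\) indexed by \(V\subset[n]\), put
\[
 \Theta(R)=\frac1n\sum_{v\in V}(R_{vv}-I),\qquad
 \cV(R)=\Bigl(\sum_{v\in V}\|R_{vv}-I\|^\beta\Bigr)^{1/\beta}.
\]

\begin{lemma}\label{lem:schur}
Let \(R\) be deterministic, and let \(K\) be a set of bounded size disjoint
from \(V\). Suppose that the entries between \(K\) and \(V\) are independent
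and satisfy \eqref{eq:cond}, and that \(a_g=n\E h_e\) depends only on the
letter. Put \(y=Z_{KV}\) and \(y'=Z_{VK}\). Then \(\|yR\|_2\) and
\(\|Ry'\|_2\) have \(L^{2\beta}\) norm at most \(Cn^{-1/2}\|R\|_2\).
Furthermore,
\[
 yRy'=\diag_{u\in K}\Bigl(\sum_g\sum_{v\in V}h_{(g,u,v)}N_g\Bigr)
 +\sum_ga_gB_g\Theta(R)B_{\bar g}+\Gamma,
\]
where \(\|\Gamma\|_2\) has \(L^\beta\) norm at most
\(Cn^{-1}(\|R\|_2+\cV(R))\).
\end{lemma}

\begin{proof}
By \eqref{eq:cond}, \(\|\E y\|_2^2+\|\E y'\|_2^2\leq C\eps/n\). The first
assertion follows from this and \eqref{eq:MZ}.

In \(yRy'\), first consider the terms involving two distinct edges. Split each
variable into its mean and its centered part. Products of two centered
variables are orthogonal unless they involve the same pair of edges, so their
sum has \(L^2\) norm \(O(\|R\|_2/n)\). By Cauchy--Schwarz, the terms with one
or two means obey the same bound.

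The terms that use one edge twice lie on the diagonal. At \(u\), they equal
\(\sum_{g,v}h_{(g,u,v)}B_gR_{vv}B_{\bar g}\). Write
\(R_{vv}=I+(R_{vv}-I)\), and apply \eqref{eq:type} to the centered part of the
second sum.
\end{proof}

\subsection{The matrix without its cores}

Write \(\sL^V\) for the principal submatrix of \(\sL\) indexed by \(V\).

\begin{proposition}\label{prop:light}
With probability tending to one, \(R_0=(\sL^{V_0}-D_*)^{-1}\) exists over
\(\cB\), and, for a constant \(C_1\),
\[
 \|R_0\|_2\leq C_1n^{1/2},\qquad
 \cV(R_0)\leq n^{1/2},\qquad
 \|\Theta(R_0)+\Theta_*\|\leq n^{-1/2+\eta}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:small}, on a slightly larger disc, to \(V_0\) and to all
the sets \(V_0\setminus\{u\}\). Since \(D_*=o(1)\), with probability tending
to one the matrix \(\sL^{V_0}-D_*\), its inverse \(R=R_0\), and the inverses
\(R^{(u)}\) of its minors are all bounded in norm on that disc. We work on
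this event. By the Cayley--Hamilton theorem, the entries of these inverses lie
in \(\mathfrak A(z)\).

Cauchy's formula gives the following bounds in \(\cB\):
\[
 \|R\|_2+\|R^{(u)}\|_2\leq Cn^{1/2},\qquad
 \|R_{uu}\|\leq C,\qquad
 \sum_{v\neq u}\|R_{vv}-R^{(u)}_{vv}\|\leq C .
\]
The last bound holds because \(R-R^{(u)}\oplus0\) has rank at most \(q\) at
each \(z\). Put \(\Psi=\Theta(R)+\Theta_*\). Lemma~\ref{lem:small} and
Cauchy's formula also give \(\Psi\to0\) in probability.

By the Schur complement formula, \(R_{uu}=(I-\Delta_u)^{-1}\), where
\[
 \Delta_u=-\Sigma+D_*+Z_{uu}+yR^{(u)}y'.
\]
The sum \(\sum_{v\in V_0\setminus\{u\}}h_{(g,u,v)}\) has mean
\(1-\vartheta_g-\nu+O(n^{-1/2})\). Let \(\sigma_{u,g}\) be its centered part,
and let \(S_u=\sum_g\sigma_{u,g}N_g\). Lemma~\ref{lem:schur} and
\(\nu_*^2\leq n^{-1/2}\) give
\begin{equation}\label{eq:Delta}
 \Delta_u=S_u-\Theta_*+\cS(\Psi)+\Gamma_u+O(\nu_*\|\Psi\|).
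\end{equation}
Conditionally on a minor that satisfies the norm bounds,
\begin{equation}\label{eq:Gamma}
 \|\Gamma_u\|_{L^\beta}\leq Cn^{-1/2}+Cn^{-1}\cV(R^{(u)}).
\end{equation}
On our event, \(\Delta_u\), \(S_u\), and \(\Gamma_u\) are bounded.

The trivial bound \(\cV(R^{(u)})\leq Cn^{1/\beta}\) makes the right-hand side
of \eqref{eq:Gamma} \(O(\eps)\). By \eqref{eq:type},
\(\|\sigma_{u,g}\|_{L^\beta}\leq C\eps\). For fixed \(u\), the
\(\sigma_{u,g}\) are independent. Also
\(\E\sigma_{u,g}^2\leq Cn^{1-\beta}\), because \(h_e\leq1\). Hence
\[
 \E\|S_u^2\|\leq C\eps^2+Cn^{1-\beta}\sum_g\|N_g^2\|\leq Cn^{-1/2}.
\]
The last inequality is immediate if \(\beta\geq3/2\). If \(\beta<3/2\), then
\(p(Q)<3\). So \((4,0)\) is not active, and \(N_g^2=0\) in \(\cB\).

Write \(\langle\cdot\rangle=n^{-1}\sum_{u\in V_0}\), and average the identity
\(R_{uu}-I=\Delta_u+R_{uu}\Delta_u^2\). By \eqref{eq:Delta},
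\begin{align*}
 \|\Psi-\cS(\Psi)\|\leq{}&
 C\bigl(\|\langle S_u\rangle\|+\langle\|S_u^2\|\rangle
 +\nu_*\langle\|S_u\|\rangle+\nu_*^2+\langle\|\Gamma_u\|\rangle\bigr)\\
 &+C\bigl(\nu_*+\langle\|S_u\|\rangle+\|\Psi\|\bigr)\|\Psi\| .
\end{align*}
By \eqref{eq:type}, \(\langle S_u\rangle=O_{\Prob}(H/n)\). The coefficient of
\(\|\Psi\|\) on the second line tends to zero in probability, and
\(\mathrm{id}-\cS\) is invertible. Therefore
\begin{equation}\label{eq:Psi}
 \|\Psi\|\leq C\langle\|\Gamma_u\|\rangle+O_{\Prob}(n^{-1/2}).
\end{equation}

We use this twice. First, it gives \(\Psi=O_{\Prob}(\eps)\). Then
\eqref{eq:Delta} and \(R_{uu}-I=R_{uu}\Delta_u\) give
\(\cV(R)=O_{\Prob}(n^{1/\beta}\eps)=O_{\Prob}(H)\). Thus, with probability
tending to one, \(\cV(R)\) and all \(\cV(R^{(u)})\) are at most \(n^{1/2}\).
For minors with this property, the right-hand side of \eqref{eq:Gamma} is
\(O(n^{-1/2})\). A second use of \eqref{eq:Psi} gives
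\(\Psi=O_{\Prob}(n^{-1/2})\).
\end{proof}

\subsection{Restoring the cores}

\begin{proposition}\label{prop:upper}
With probability tending to one, \(\sL\) is invertible over \(\cB\).
\end{proposition}

\begin{proof}
Number the cores \(K_1,\ldots,K_{k_*}\). Write \(w_k,w'_k\) for the numbers in
Lemma~\ref{lem:core}, and put \(G_k^0=G_{K_k}(0)\) and
\(V_k=V_{k-1}\cup K_k\). With
\(\cS_\varsigma(F)=\sum_g\varsigma_gB_gFB_{\bar g}\), define
\begin{gather*}
 D_k=\frac1n\sum_{v\in K_k}\cS_\varsigma\bigl((G_k^0)_{vv}\bigr),\qquad
 \nu_k=\frac{|V_k\setminus V_0|}{n},\\
 \Theta_k=-\Theta_*+\frac1n\sum_{l\leq k}\sum_{v\in K_l}
 \bigl((G_l^0)_{vv}-I\bigr).
\end{gather*}
The shift of the constant term at time \(k\) is
\begin{equation}\label{eq:shift}
 F_k=-D_*+\sum_{l\leq k}D_l
 =-\cS(\nu I+\Theta_*)+\cS_\varsigma(\nu_kI+\Theta_k+\Theta_*).
\end{equation}
All these quantities are deterministic under our conditioning.

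Let \(R_k=(\sL^{V_k}+F_k)^{-1}\). Call \(R_k\) \emph{good} if it exists and
\begin{equation}\label{eq:good}
 \|R_k\|_2\leq2C_1n^{1/2},\qquad
 \cV(R_k)\leq2n^{1/2},\qquad
 \|\Theta(R_k)-\Theta_k\|\leq2n^{-1/2+\eta}.
\end{equation}
By \eqref{eq:scales}, \eqref{eq:coremean}, and \eqref{eq:shift},
\(F_{k_*}=o(n^{-1/2})\). So if \(R_{k_*}\) is good, a Neumann series inverts
\(\sL\). By Proposition~\ref{prop:light}, we may assume that \(R_0\) satisfies
\eqref{eq:good} without the factors \(2\).

\smallskip
\noindent\emph{One step.} Suppose that \(R=R_{k-1}\) is good, and let
\(\E_k\) denote expectation given the entries inside \(V_{k-1}\). Write
\(K=K_k\) and \(w=w_k\). Let \(y,y'\) be as in Lemma~\ref{lem:schur}, with
\(V=V_{k-1}\).

By that lemma and \eqref{eq:shift}, the Schur complement of
\(\sL^{V_k}+F_{k-1}\) on \(K\) is \(\Lambda_K(s)-\Gamma\), where
\[
 s_{u,g}=\sum_{v\in V_{k-1}}h_{(g,u,v)}-1+\nu-\varsigma_g\nu_{k-1},
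 \qquad
 \bigl(\E_k\|\Gamma\|_2^\beta\bigr)^{1/\beta}\leq Cn^{-1/2+\eta}.
\]
Here \(\Gamma\) collects four terms: the error in Lemma~\ref{lem:schur}, the
unmarked edges inside \(K\), \(\cS_\varsigma(\Theta(R)-\Theta_{k-1})\), and
\((\cS-\cS_\varsigma)(\Theta_*)\). Each \(s_{u,g}\) has mean \(O(\eps)\) and
variance \(O(\eps^2)\), and its summands are at most \(\eps\). By Bernstein's
inequality, \(\max|s_{u,g}|\leq\eps n^\eta\) outside an event of probability
\(O(n^{-2})\).

Set
\[
 a=\begin{pmatrix}Ry'\\I\end{pmatrix},\qquad
 b=\begin{pmatrix}yR&I\end{pmatrix},\qquad
 \zeta_k=w\bigl(\|\Gamma\|_2+n^{-1/2}\|a\|_2\|b\|_2\bigr).
\]
Lemma~\ref{lem:schur} and Cauchy--Schwarz give
\begin{equation}\label{eq:zeta}
 \E_k(\|a\|_2\|b\|_2)^\beta\leq C,\qquad
 \E_k\zeta_k^\beta\leq Cw^\beta n^{-\beta/2+2\eta}.
\end{equation}
Say that step \(k\) \emph{succeeds} if \(\max|s_{u,g}|\leq\eps n^\eta\) and
\(\zeta_k\leq1/2\). In that case \(G=(\Lambda_K(s)-\Gamma)^{-1}\) exists, and
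\[
 \|G\|_2\leq2w,\qquad \|G-G_k^0\|_2\leq w'_k+2w^2\|\Gamma\|_2 .
\]
The inverse of \(\sL^{V_k}+F_{k-1}\) is then \(R'=R+aGb\), with \(R\) extended
by zeros, and \(\|R'\|_2\leq Cn^{1/2}\). Since
\(\|D_k\|\leq Cw/n=o(n^{-1/2})\), the inverse \(R_k\) exists as well, and
\begin{equation}\label{eq:update}
 R_k-R=aGb-R'D_kR_k,\qquad \|R_k-R'\|_2\leq Cw .
\end{equation}

\smallskip
\noindent\emph{The increment.} We measure increments in the norm
\[
 \tn{Y}=\|Y\|_2+\Bigl(\sum_v\|Y_{vv}\|^\beta\Bigr)^{1/\beta}
 +\Bigl\|\sum_vY_{vv}\Bigr\| .
\]
It satisfies \(\tn{YY'}\leq3\|Y\|_2\|Y'\|_2\), also for rectangular factors,
and \eqref{eq:type} holds for it. Define
\[
 \mathcal M_k=R\bigl(y'G_k^0y-\E_k[y'G_k^0y]\bigr)R,\qquad
 \mathcal P_k=\begin{pmatrix}0&Ry'G_k^0\\G_k^0yR&G_k^0\end{pmatrix}.
\]
These are defined whether or not the step succeeds. We have
\(\E_k\mathcal M_k=0\) and, by \eqref{eq:zeta},
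\begin{equation}\label{eq:MP}
 \E_k\tn{\mathcal M_k}^\beta+\E_k\|\mathcal P_k\|_2^\beta\leq Cw^\beta .
\end{equation}

On success, write \(R_k-R=\mathcal M_k+\mathcal P_k+\mathcal R_k\). On
failure, put \(\mathcal R_k=0\). By \eqref{eq:update}, on success,
\[
 \mathcal R_k=a(G-G_k^0)b
 +R\bigl(\E_k[y'G_k^0y]-D_k\bigr)R
 +\bigl(RD_kR-R'D_kR_k\bigr).
\]
The shift \(D_k\) was chosen to make the middle term small. A step from
\(V_{k-1}\) to \(K\) and a step from \(K\) to \(V_{k-1}\) carry independent
variables, unless they are reverses of each other. Hence
\[
 \E_k[y'G_k^0y]=D_k+(\E y')G_k^0(\E y)+O(w\eps n^{-2}),
\]
where the last term is a constant diagonal matrix. So the middle term has norm
\(O(\eps w)\).

The first term has norm at most \(Cw'_k\|a\|_2\|b\|_2+Cn^{1/2}\zeta_k^2\).
Both \(R'-R\) and \(R_k-R\) are \(O(w\|a\|_2\|b\|_2)\) in \(\|\cdot\|_2\), so
the third term has norm at most
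\(Cw^2n^{-1/2}\|a\|_2\|b\|_2\leq Cn^{1/2}\zeta_k^2\). On success,
\(\zeta_k^2\leq\zeta_k^\beta\). Therefore
\begin{equation}\label{eq:rem}
 \E_k\tn{\mathcal R_k}\leq
 C\bigl(w'_k+\eps w_k+n^{1/2}w_k^\beta n^{-\beta/2+2\eta}\bigr).
\end{equation}

\smallskip
\noindent\emph{Summation.} Let \(T\) be the first \(k\) at which the step
fails or \(R_k\) is not good, and let \(T=k_*\) if there is no such \(k\). By
\eqref{eq:w} and \eqref{eq:zeta}, the probability that a step \(k\leq T\)
fails is \(O(n^{-c_0+2\eta})\). H\"older's inequality gives
\[
 \eps\sum_kw_k\leq\Bigl(\sum_kw_k^\beta\Bigr)^{1/\beta}\leq n^{1/2-c_0/2}.
\]
Hence \eqref{eq:type}, \eqref{eq:w}, \eqref{eq:MP}, and \eqref{eq:rem} show
that
\[
 \tn{\textstyle\sum_{k\leq T}\mathcal M_k}
 +\Bigl(\sum_{k\leq T}\|\mathcal P_k\|_2^\beta\Bigr)^{1/\beta}
 +\sum_{k\leq T}\tn{\mathcal R_k}=o_{\Prob}(n^{1/2}).
\]

The matrices \(\mathcal P_k\) have disjoint supports. Their sum therefore
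changes \(\|\cdot\|_2\) and \(\cV\) by \(o_{\Prob}(n^{1/2})\). Its contribution
to \(\Theta\), counting the new vertices, is exactly \(\Theta_T-\Theta_0\).
Consequently, with probability tending to one, no step up to \(T\) fails and
\(R_T\) is good. This forces \(T=k_*\), and the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Cover a compact subset of \(\Omega\) by finitely many small discs. If
\(m(Q)=1\), apply Proposition~\ref{prop:one}. If \(2\leq m(Q)<\infty\), apply
Proposition~\ref{prop:upper}. If \(m(Q)=\infty\) and the model has four
moments, then \(X_n\) converges strongly to \(c\), with matrix coefficients,
by~\cite[Theorem~3.3]{XZ}. This bounds \(\|Q(X_n)\|\). It also bounds the
smallest singular value of \(z-Q(X_n)\) from below, locally uniformly off
\(\spn Q(c)\).
\end{proof}

\section{Outliers below the critical moment}\label{sec:lower}

\begin{lemma}[Entries of words]\label{lem:wick}
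Let \(X^0\) be a tuple with independent, centered, rotationally invariant
complex Gaussian entries. Suppose that the variances are uniformly \(o(1)\),
and that all their row and column sums are uniformly \(1+o(1)\). For fixed
words \(f_1,\ldots,f_k\), uniformly in the indices,
\[
 \E\prod_if_i(X^0)_{u_iv_i}=\prod_i\tau(f_i(c))\,\delta_{u_iv_i}+o(1).
\]
\end{lemma}

\begin{proof}
Each Wick pairing glues the \(k\) paths into a graph. Merge all the prescribed
vertices into one root, so that the graph is connected. If it has a cycle,
bound the variances off a spanning tree by \(o(1)\), and sum along the tree.
If it is a tree, each path becomes a closed walk and crosses every edge an
even number of times. The pairing is then a noncrossing pairing within each
word. It forces \(u_i=v_i\) for all \(i\), and it contributes \(1+o(1)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
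Choose \(\alpha\) with \(p<\alpha<p(Q)\). In this proof,
\(\eps=n^{2/\alpha-1}\) and \(H=n^{4/\alpha-1}\). By
Definition~\ref{def:index}, some block of some \(\Lambda_\kappa^{-1}\) has a
monomial \(t^rs^{\mathbf j}\), with \(|\mathbf j|=j\) and with an active
coefficient \(F\), such that
\begin{equation}\label{eq:gain}
 H^{r/2}\eps^jn^{-1/2}=n^\gamma\qquad\text{for some }\gamma>0 .
\end{equation}
By \eqref{eq:active}, there is a word \(w\), of length \(l\geq3\), with
\(\Tr(FB_w)\not\equiv0\).

\smallskip
\noindent\emph{The law.} Take a large integer \(n_1\), and integers
\(n_{i+1}\geq e^{n_i}\). For each \(i\), let the variable \(V\) equal
\(n_i^{2/\alpha}\) with probability \(n_i^{-1}\), and \(n_i^{4/\alpha}\) with
probability \(n_i^{-2}\). Otherwise let \(V\) equal the constant in
\([1/2,2]\) for which \(\E V=1\). For every color, let \(\xi\) be
\(\sqrt V\) times an independent standard complex Gaussian. This model has
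\(p\) moments.

Let \(n=n_i\), and condition on all the copies of \(V\). By Poisson
approximation and Bernstein's inequality, the following properties hold
simultaneously with probability bounded below.
\begin{itemize}
\item Exactly one edge has variance greater than \(\eps\). It has variance
\(H\) and color \(\kappa\), and it is not a loop. After relabeling, it
contains the step \((\kappa,1,2)\).
\item For \(v\in\{1,2\}\) and each letter \(g\), one can choose
\(\mathbf j_{v,g}\) steps of variance \(\eps\) that leave \(v\) with letter
\(g\), so that all the chosen steps end at distinct vertices outside
\(\{1,2\}\).
\item When these \(j+1\) edges are omitted, all row and column sums of the
variances are \(1+o(1)\).
\end{itemize}
Fix such a realization. The \(j+1\) edges form a tree \(T\). Write
\(X_n=X^0+Y\), where \(Y\) carries the entries on \(T\).
Lemma~\ref{lem:wick} applies to \(X^0\). Also, \(\|X^0_\kappa\|\leq C\) for
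every color with probability tending to one. This follows from the bound of
Bandeira and van Handel~\cite{BaH}, which controls the norm by the square
roots of the largest row and column sums of the variances, plus
\(O(\sqrt{\eps\log n})\).

\smallskip
\noindent\emph{A large trace.} Put
\(\Delta_k=\Tr Q(X^0+Y)^k-\Tr Q(X^0)^k\) and
\(A(Y)=\sum_gA_g\otimes Y_g\). Consider
\[
 f(z)=\frac{\det(z-Q(X^0+Y))}{\det(z-Q(X^0))}
 =\det\bigl(I-L(z,X^0)^{-1}A(Y)\bigr).
\]
As formal series in \(1/z\) and in the entries of \(Y\),
\begin{equation}\label{eq:log}
 -\log f=\sum_{k\geq1}\frac{\Delta_k}{kz^k}
 =\sum_{i\geq1}\frac1i\Tr\bigl(L(z,X^0)^{-1}A(Y)\bigr)^i .
\end{equation}
Suppose that \(F\) belongs to the block \((u,v)\), with \(u,v\in\{1,2\}\).
Consider the monomial in the variables of \(T\) that records \(r\) alternating
crossings of the central edge, starting from \(u\), and one round trip on each
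of the other \(j\) edges. Let \(\Phi_k(X^0)\) be its coefficient in
\(\Delta_k\).

Let \(\pi\) be a path from \(v\) to \(u\) with word \(w\), whose interior
vertices are distinct and lie outside \(T\). Let \(\partial_\pi\) be the
product of the Wirtinger derivatives in the variables \(x_e\), \(e\in\pi\). To
compute \(\partial_\pi\Phi_k\), we add formal variables on \(\pi\) to \(Y\) in
\eqref{eq:log} and extract one more coefficient.

By Lemma~\ref{lem:wick}, the limit of the expectation is obtained by replacing
\(L(z,X^0)^{-1}\) with \(M\otimes I\). The right-hand side of \eqref{eq:log}
then becomes a sum over closed walks on \(T\cup\pi\), with step weights
\(x_eB_e\). A walk contributing to our monomial traverses \(\pi\) once, and
then goes from \(u\) to \(v\) in \(T\). Thus, coefficient by coefficient and
uniformly in \(\pi\),
\[
 \sum_{k\geq1}\frac{\E\,\partial_\pi\Phi_k}{kz^k}
 \longrightarrow\mathbf j!\,\Tr(FB_w)\not\equiv0 .
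\]
Fix \(k\) for which the limiting coefficient is nonzero.

There are \((1+o(1))n^{l-1}\) paths \(\pi\). The monomials
\(\prod_{e\in\pi}x_e\) are orthogonal, and each of their factors has variance
at least \(1/(2n)\). Gaussian integration by parts and Bessel's inequality
give
\[
 \E|\Phi_k|^2\geq(2n)^{-l}\sum_\pi|\E\,\partial_\pi\Phi_k|^2\geq\frac1{Cn}.
\]
Given \(X^0\), the quantity \(\Delta_k\) is a polynomial of fixed degree in
the \(j+1\) standardized Gaussian entries on \(T\). Its conditional \(L^2\)
norm dominates each of its coefficients, up to a constant. By
\eqref{eq:gain},
\[
 \E|\Delta_k|^2\geq C^{-1}H^r\eps^{2j}\,\E|\Phi_k|^2\geq C^{-1}n^{2\gamma}.
\]
Gaussian hypercontractivity and the Paley--Zygmund inequality now show that
\(|\Delta_k|\geq n^\gamma/C\) with probability bounded below.

\smallskip
\noindent\emph{A large eigenvalue.} The matrix \(A(Y)\) has bounded rank. So
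there is a constant \(r_0\) such that, with probability tending to one,
\(\rho(Q(X^0))<r_0\) and \(|f(z)|\leq n^C\) for \(|z|\geq r_0\). Let
\(r_1>\max\{r_0,\rho(Q(X_n))\}\). On \(|z|\geq r_1\), the function \(\log f\)
is holomorphic, vanishes at \(\infty\), and has real part at most
\(C\log n\). The Borel--Carath\'eodory inequality and \eqref{eq:log} give
\[
 |\Delta_k|\leq Ck\,r_1^k\log n .
\]
Hence \(\rho(Q(X_n))\geq n^{\gamma/(2k)}\) with probability bounded below,
along the sequence \(n=n_i\).
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} shows that the fourth moment in~\cite{XZ} is the
largest of a dense family of thresholds for eigenvalues.
Formula~\eqref{eq:finite} also identifies the polynomials that attain it. We
have \(p(Q)=4\) exactly when some \(D_\kappa(t,0)\) is nonconstant, that is,
when some \(N_g(z)\) is not nilpotent. For every other polynomial, strictly
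fewer than four moments exclude outliers.

The gap \((2,8/3)\) is also the reason that the answer has a finite
description. Once one \(N_g\) is active, we work above \(8/3\). In that range
two row-norm fluctuations together are smaller than \(n^{-1/2}\), and
Lemma~\ref{lem:tree} reduces all trees of large entries to the single
edge~\eqref{eq:Lambda}.

Several questions are not answered here. We do not treat the endpoint
\(p=p(Q)\) when \(2<p(Q)<4\), almost-sure versions of
Theorem~\ref{thm:main}(1), or outliers in bounded components of the resolvent
set. We also do not prove that every regularly varying law with index below
\(p(Q)\) produces outliers. At the critical index it is natural to expect a
limiting point process of outliers; identifying it would require limit laws
for the quantities \(s\) and \(\Gamma\) of Section~\ref{sec:upper}, for which
we only prove bounds.

\begin{thebibliography}{CKMYZ26}

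\bibitem[And13]{And}
G.~W. Anderson.
Convergence of the largest singular value of a polynomial in independent
Wigner matrices. \emph{Ann. Probab.} 41, 2013.

\bibitem[ABP09]{ABP}
A.~Auffinger, G.~Ben Arous, and S.~P\'ech\'e.
Poisson convergence for the largest eigenvalues of heavy tailed random
matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45, 2009.

\bibitem[BSY88]{BSY}
Z.~D. Bai, J.~W. Silverstein, and Y.~Q. Yin.
A note on the largest eigenvalue of a large dimensional sample covariance
matrix. \emph{J. Multivariate Anal.} 26, 1988.

\bibitem[BaH16]{BaH}
A.~S. Bandeira and R.~van Handel.
Sharp nonasymptotic bounds on the norm of random matrices with independent
entries. \emph{Ann. Probab.} 44, 2016.

\bibitem[BBCC21]{BBCC}
S.~Belinschi, C.~Bordenave, M.~Capitaine, and G.~C\'ebron.
Outlier eigenvalues for non-Hermitian polynomials in independent i.i.d.\
matrices and deterministic matrices. \emph{Electron. J. Probab.} 26, 2021.

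\bibitem[BCCT18]{BCCT}
C.~Bordenave, P.~Caputo, D.~Chafa\"i, and K.~Tikhomirov.
On the spectral radius of a random matrix: an upper bound without fourth
moment. \emph{Ann. Probab.} 46, 2018.

\bibitem[BCG22]{BCG}
C.~Bordenave, D.~Chafa\"i, and D.~Garc\'ia-Zelada.
Convergence of the spectral radius of a random matrix through its
characteristic polynomial. \emph{Probab. Theory Related Fields} 182, 2022.

\bibitem[BrH24]{BvH}
T.~Brailovskaya and R.~van Handel.
Universality and sharp matrix concentration inequalities.
\emph{Geom. Funct. Anal.} 34, 2024.

\bibitem[CKMYZ26]{CKMYZ}
B.~Collins, Y.~Kitagawa, A.~Miyagawa, W.~Yuan, and P.~Zhong.
Brown measures and spectral convergence for arbitrary GUE polynomials.
arXiv:2611.12785, 2026.

\bibitem[HT05]{HT}
U.~Haagerup and S.~Thorbj{\o}rnsen.
A new application of random matrices:
\(\mathrm{Ext}(C^*_{\rm red}(F_2))\) is not a group.
\emph{Ann. of Math.} 162, 2005.

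\bibitem[Han26a]{Han1}
Y.~Han.
Brown measure convergence for the spectrum of polynomials in Ginibre matrices.
arXiv:2606.01664, 2026.

\bibitem[Han26b]{Han2}
Y.~Han.
Universality of Brown measure convergence for non-Gaussian matrix polynomials
with adjoints. arXiv:2611.20657, 2026.

\bibitem[HMS18]{HMS}
J.~W. Helton, T.~Mai, and R.~Speicher.
Applications of realizations (aka linearizations) to free probability.
\emph{J. Funct. Anal.} 274, 2018.

\bibitem[Miy26]{Miy}
A.~Miyagawa.
The spectra of polynomials in free (semi)circular operators.
arXiv:2603.19528, 2026.

\bibitem[Pis16]{Pis}
G.~Pisier.
\emph{Martingales in Banach Spaces}. Cambridge University Press, 2016.

\bibitem[SW19]{SW}
P.~von Soosten and S.~Warzel.
Random characteristics for Wigner matrices.
\emph{Electron. Commun. Probab.} 24, 2019.

\bibitem[XZ26]{XZ}
Y.~Xiang and Z.~Zhang.
Strong convergence for a general class of random matrix models.
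arXiv preprint, August 2026.

\end{thebibliography}

\end{document}
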